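# The Price of Lipschitz Flow Priors: Dimension-free Bounds on the Flow Matching Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for plug-and-play methods such as FlowADMM rest on Lipschitz bounds that neither trained networks nor exact MMSE denoisers need satisfy. We bound the accuracy that must be given up to enforce them. For every data distribution with finite second moment, in every dimension, and for every $L\ge1$, there is a flow whose normalized denoisers are $L$-Lipschitz gradients of convex functions and whose population flow matching loss is at most $1+1/L$ times the unconstrained optimum. For nonexpansive denoisers the resulting factor $2$ is sharp. For nonexpansive residuals the worst-case factor lies between $1.227$ and $1.307$. At a single noise level, a Lipschitz constant $L>1$ costs no more than multiplying the noise standard deviation by $L/(L-1)$, and this multiplier is optimal. The proof projects one noisy marginal below another in the convex order. As an application, every such distribution admits a convex prior with which FlowADMM, given enough Gaussian measurements, converges and stably recovers the signal with high probability.

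## 1 Introduction

In a linear inverse problem one observes
$$y=Ax+\nu$$
and estimates $x\in\mathbb R^d$. Plug-and-play (PnP) methods [2] alternate a data-consistency step with a denoiser, which recent methods take from a flow matching model [1, 3].

Many convergence proofs for these methods restrict the denoiser. A firmly nonexpansive denoiser can be combined with general convex data terms [5]. A denoiser with contractive residual can be combined with strongly convex ones [4]. Sommerhoff and Moeller [1] carried the second condition over to their algorithm FlowADMM. They also found that a pretrained network violates it at some iterates, and proposed Lipschitz regularization of the network as a next step.

The obstacle to this program is that such constraints may destroy the prior [7]. Better training cannot remove the conflict. For a signal uniform on $\{-1,1\}$ and noise variance $\sigma^2$, the exact MMSE denoiser has Lipschitz constant $\sigma^{-2}$. One might expect the conflict to be far worse for high-dimensional distributions with exponentially many modes.

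We show that the loss in accuracy has a universal bound that does not depend on the dimension or the geometry of the data. Assuming only a finite second moment, we prove the following population-level results.

- An $L$-Lipschitz denoiser, $L>1$, can match the MMSE denoiser operating at $L/(L-1)$ times the noise level. No smaller multiplier works, even up to a constant factor in the error (Theorem 1).
- Imposing the constraint at all times raises the optimal flow matching loss by a worst-case factor between $1+1/(3L)$ and $1+1/L$. We find this factor exactly for $L=1$ in every dimension, and for every $L\geq1$ in dimension one (Theorem 2).
- At each noise level, an optimal transport formula gives a nonexpansive denoiser whose risk is within a factor $4$ of the best one (Proposition 1).
- With this denoiser and an unsquared data term, FlowADMM converges and is stable with high probability once the number of Gaussian measurements is a large multiple of one plus a mutual information (Theorem 3).

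## 2 Preliminaries

### 2.1 Flow matching

Throughout, $X$ is a random vector in $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$, and $\epsilon\sim\gamma=\mathcal N(0,I)$ is independent of $X$. Put $x_t=tX+(1-t)\epsilon$. A velocity field $v$ has flow matching loss [8], denoiser and risk
$$\mathcal L(v)=\int_0^1\mathbb E\|v_t(x_t)-(X-\epsilon)\|^2dt,\qquad D_t=I+(1-t)v_t,\qquad \mathcal E_t(v)=\mathbb E\|D_t(x_t)-X\|^2 .$$
We write $v^*$ for the unconstrained minimizer and $\mathcal L^*=\mathcal L(v^*)$.

It is convenient to index noise levels by the inverse standard deviation $s$. Let
$$Y_s=sX+\epsilon,\qquad m_s(y)=\mathbb E[X\mid Y_s=y],\qquad M(s)=\mathbb E\|X-m_s(Y_s)\|^2,$$
and let $\mathcal I(s)$ be the mutual information between $X$ and $Y_s$. The function $M$ is nonincreasing, and $M(s)\le\min\{\mathbb E\|X\|^2,d/s^2\}$.

Time $t$ corresponds to the level $b=t/(1-t)$, since $x_t=(1-t)Y_b$. From $D_t(x_t)-X=(1-t)\big(v_t(x_t)-(X-\epsilon)\big)$ and $db=dt/(1-t)^2$ we obtain
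$$\mathcal L(v)=\int_0^\infty\mathcal E_{b/(1+b)}(v)\,db,\qquad \mathcal L^*=\int_0^\infty M(b)\,db<\infty. \tag{1}$$

### 2.2 Flow-based plug-and-play reconstruction

FlowADMM [1] uses the mean renoise-denoise operator $\bar S_t(x)=\mathbb E\,D_t(tx+(1-t)\epsilon)$. For a data term $F_y$ and fixed $t$, it iterates
$$x_{k+1}=\operatorname{prox}_{\tau F_y}(z_k-u_k),\qquad z_{k+1}=\bar S_t(x_{k+1}+u_k),\qquad u_{k+1}=u_k+x_{k+1}-z_{k+1}.$$
Its Monte Carlo version replaces the expectation in step $k$ by an average over $N_k$ fresh samples. The convergence result of [1] assumes a strongly convex $F_y$, a large enough $\tau$, the existence of a fixed point, and
$$\operatorname{Lip}(v_t)<\frac1{1-t}. \tag{2}$$

## 3 Lipschitz flow priors

All proofs not given here are in Appendix A.

### 3.1 Constrained flows

The map $x\mapsto D_t(tx)$ is the denoiser in the usual additive normalization, with noise level $1/b$.

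**Definition 1.** A field $v$ is *$L$-Lipschitz at time $t$* if $x\mapsto D_t(tx)$ is $L$-Lipschitz. It is *$L$-proximal at time $t$* if this map is also the gradient of a convex function.

Both properties pass to $\bar S_t$, which is an average of translates of this map. For a $1$-proximal field, $\bar S_t$ is the proximal map of a convex function [10], and hence firmly nonexpansive. For a $2$-proximal field, $\bar S_t-I$ is nonexpansive. An arbitrarily small relaxation toward the identity then gives the condition of [4].

Our upper bounds hold for $L$-proximal fields and our lower bounds for all $L$-Lipschitz fields. Both therefore apply to every class in between. This includes firmly nonexpansive denoisers ($L=1$) and denoisers with nonexpansive residual ($L=2$).

Only $L\ge1$ is of interest. Denoising $X$ and an independent copy $X'$ with the same noise gives $(1-L)\|X-X'\|_{L^2}\le2\sqrt{\mathcal E_t(v)}$. By (1), a constant $L<1$ at all times forces infinite loss unless $X$ is deterministic.

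### 3.2 The price at one noise level

**Theorem 1.** *Let $L\ge1$. There is a field $v^L$, continuous on $(0,1)\times\mathbb R^d$ and $L$-proximal at all times, with the following property. For every $t\in(0,1)$, with $b=t/(1-t)$ and $a=(1-1/L)b$,*
$$\mathcal E_t(v^L)\le\frac1{b(b-a)}\int_a^b(2s-a)\,M(s)\,ds\le M(a). \tag{3}$$
*The level $a$ is optimal. For every $d$, $t$, $a'>a$ and $C<\infty$, there is a two-point distribution on $\mathbb R^d$ for which every field that is $L$-Lipschitz at time $t$ has $\mathcal E_t(v)>C\,M(a')$.*

The weight in (3) is a probability density on $[a,b]$. Thus the constraint at worst averages the MMSE curve over a window of relative width $1/L$. The field $v^L$ is simply the minimizer of the population loss among $L$-proximal fields.

To see where (3) comes from, note that $X=(Y_b-Y_a)/(b-a)$. This suggests the estimator $(I-T)/(b-a)$, where $T$ transports the law of $Y_b$ to that of $Y_a$. It is admissible if $T$ is a nonexpansive gradient of a convex function. The probability flow gives a nonexpansive map, and optimal transport gives a gradient, but we need both properties at once. We obtain them by requiring only that $T(Y_b)$ lie below $Y_a$ in the convex order. The main step is to show that the entropy inequality controlling the risk survives this relaxation.

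Taking $L=2t$ gives the cost of condition (2).

**Corollary 1.** *For $t\in(1/2,1)$, the infimum of $\mathcal E_t(v)$ over fields satisfying (2) is at most $\mathcal E_{2t-1}(v^*)$. For $t'\in(2t-1,1)$, no bound $C\,\mathcal E_{t'}(v^*)$ holds for all distributions.*

For example, a field satisfying (2) at $t=0.95$ can come arbitrarily close to the accuracy of the exact MMSE denoiser at $t=0.90$.

**Remark 1.** The weaker bound $M(a)$ has an elementary witness. The map $m_a$ is the gradient of a convex function. The gradient $h$ of its Moreau envelope with parameter $b-a$ is $1/(b-a)$-Lipschitz and solves $h(y)=m_a(y-(b-a)h(y))$. For $\hat X=h(Y_b)$ this reads $\hat X=m_a(Y_a+(b-a)(X-\hat X))$. Monotonicity gives $\langle\hat X-m_a(Y_a),X-\hat X\rangle\ge0$, so $\|X-\hat X\|\le\|X-m_a(Y_a)\|$. In (1) this yields only the factor $L/(L-1)$, which is infinite at $L=1$.

### 3.3 The price in flow matching loss

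For $L>1$, and by continuity at $L=1$, define
$$\overline c(L)=2-(L-1)\log\frac L{L-1}=1+\sum_{j\ge1}\frac{L^{-j}}{j(j+1)},$$
$$\underline c(L)=2L-2L(L-1)\log\frac L{L-1}=1+\sum_{j\ge1}\frac{2L^{-j}}{(j+1)(j+2)}.$$

**Theorem 2.** *Let $L\ge1$.*

1. *In every dimension, $\mathcal L(v^L)\le\overline c(L)\,\mathcal L^*\le(1+1/L)\,\mathcal L^*$.*
2. *For every $d$ and $c<\underline c(L)$, there is a two-point distribution on $\mathbb R^d$ for which every field that is $L$-Lipschitz at all times has $\mathcal L(v)>c\,\mathcal L^*$.*
3. *If $d=1$, then $\mathcal L(v^L)\le\underline c(L)\,\mathcal L^*$.*

*In particular, the worst-case factor for nonexpansive denoisers is exactly $2$ in every dimension.*

| $L$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Lower bound $\underline c(L)$ | 2 | 1.227 | 1.095 | 1.035 |
| Upper bound $\overline c(L)$ | 2 | 1.307 | 1.137 | 1.052 |

Comparing the two series gives $\overline c-1\le\frac32(\underline c-1)$. Passing from one dimension to arbitrarily many can therefore raise the worst-case relative excess loss by at most one half.

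Theorem 2 is also an approximation theorem. By orthogonality of conditional expectation,
$$\int_0^1\mathbb E\|v^L_t(x_t)-v^*_t(x_t)\|^2dt=\mathcal L(v^L)-\mathcal L^*\le\frac{\mathcal L^*}{L}.$$

### 3.4 Integration into ADMM

Underdetermined problems have no strongly convex data term, so we take $L=1$. Theorem 1 then rules out comparison with the MMSE at any single positive level. We can still identify the best constrained risk up to a constant.

**Proposition 1.** *Let $b>0$, let $T$ be the Brenier map from the law of $Y_b$ to $\gamma$, and let $h^{\rm OT}_b=(I-T)/b$. Then $h_b^{\rm OT}$ is a $(1/b)$-Lipschitz gradient of a convex function, and*
$$\mathbb E\|h^{\rm OT}_b(Y_b)-X\|^2\le\min\Big\{\frac{2\,\mathcal I(b)}{b^2},\ \ 4\inf_{\operatorname{Lip}(h)\le1/b}\mathbb E\|h(Y_b)-X\|^2\Big\}.$$

Inside FlowADMM the denoiser sees the error of the iterate as well as the injected noise. We therefore tune it to twice the injected variance.

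**Theorem 3.** *Fix $t\in(0,1)$ and put $\sigma=(1-t)/t$ and $\beta=1/(\sqrt2\sigma)$. Use the $1$-proximal denoiser $D_t(x)=h^{\rm OT}_\beta(\beta x/t)$. Let $A\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $X$. Set $y=AX+\nu$, $F_y(x)=\|Ax-y\|$ and $\tau=\sigma\sqrt n$.*

*With probability at least $1-80\,\mathcal I(\beta)/n-2e^{-n/32}$ over $(X,A)$, the following holds for every $\nu$ and every initialization. The FlowADMM iterates $z_k$ converge to a point $\hat x$ with*
$$\|\hat x-X\|\le8\sigma\sqrt n+12\|\nu\|.$$
*The same holds almost surely for the Monte Carlo version if $\sum_kN_k^{-1/2}<\infty$.*

Suppose $X$ has a quantization with entropy $H_0$ and mean squared error $\eta^2>0$. Conditioning on the quantization gives $\mathcal I(\beta)\le H_0+\eta^2/(4\sigma^2)$. With $\sigma=20\eta/\sqrt n$, it follows that $n=O(H_0+1)$ measurements give error $O(\eta+\|\nu\|)$ with probability $0.9$, whatever the dimension $d$.

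## 4 Related Work

**Convergent PnP methods.** Constrained denoisers are trained and evaluated empirically in [4, 5, 6, 13]. Other analyses use proximal or gradient structure to prove convergence or stationarity for nonconvex objectives [7, 14]. Lipschitz bounds for the exact velocity are available under structural assumptions on the data [15]. To our knowledge, the cost of enforcing a prescribed Lipschitz constant had not been bounded relative to the Bayes optimum for arbitrary distributions.

**Optimal regularizers and transport denoisers.** Leong et al. [16] study optimal homogeneous regularizers for a data source. Feng et al. [17] characterize the best monotone approximation of a one-dimensional score. García Trillos and Sen [18] use optimal transport to make denoised data follow the clean law. Our maps instead transport toward a noisier law. The rare-spike prior in our lower bounds is classical in sparse estimation [19].

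**Integrated estimation error.** Zadik [20] and Pathak and Zhivotovskiy [21] express Gaussian width through the integrated risk of least squares. Two-sided comparisons between the integrated MMSE in (1) and maximal Gaussian correlation appear in [22, 23]. These are the closest results to our case $L=1$. Since projection onto a convex set is nonexpansive, they already give a constant factor for a least favorable prior on that set. Theorem 2 concerns every prior and every $L$, and includes lower bounds against all Lipschitz denoisers.

**Convex order and transport.** Our construction uses the projection theorem of Gozlan and Juillet [11]. Passing between the two directions of convex-order projection follows an idea of [24]. Fathi, Gozlan and Prod'homme [25] combined convex order with log-convexity relative to a Gaussian to prove Caffarelli's theorem. The map in our one-dimensional argument is the heat-flow map of Kim and Milman [26].

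**Compressed sensing.** Jalal et al. [12] prove recovery guarantees for arbitrary priors using posterior sampling. Theorem 3 uses a convex program. Its passage from denoising to Gaussian measurements follows the standard comparison method [27, 28].

## 5 Conclusion and Limitations

At the population level, Lipschitz constraints on flow denoisers have a bounded cost for all data with finite second moment. Nonexpansiveness costs at most a factor $2$ in flow matching loss. A nonexpansive residual costs at most 31%, and the excess decays like $1/L$ as the constraint is relaxed.

**Limitations.** For $L>1$ and $d\ge2$ we do not determine the exact constant between $\underline c(L)$ and $\overline c(L)$. The constants in Theorem 2 use the standard uniform weighting in $t$ and independent Gaussian noise. We do not bound network size, sample complexity or training time. The lower bounds concern constraints on the denoiser itself, and constraining only $\bar S_t$ may be cheaper. Theorem 3 covers Gaussian measurements only.

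## Appendix A Proofs

### A.1 Notation and tools

Let $\mathcal G_K$ be the set of $K$-Lipschitz gradients of convex functions on $\mathbb R^d$. These are the Lipschitz gradient fields whose Jacobian lies between $0$ and $KI$ almost everywhere. With $h(y)=D_t((1-t)y)$ we have
$$D_t(tx)=h(bx),\qquad \mathcal E_t(v)=\mathbb E\|h(Y_b)-X\|^2.$$
So $v$ is $L$-proximal at time $t$ exactly when $h\in\mathcal G_{L/b}$. Note that $L/b=1/(b-a)$.

Let $\mu_s$ be the law of $Y_s$ and let $H(\rho)=\mathrm{KL}(\rho\,\|\,\gamma)$. We write $\rho\preceq\eta$ if $\int\varphi\,d\rho\le\int\varphi\,d\eta$ for all convex $\varphi$. We use four published results, for measures with finite second moments.

**(T1)** [29] If $\rho\preceq\eta$, there is a coupling $V\sim\rho$, $V'\sim\eta$ with $\mathbb E[V'\mid V]=V$.

**(T2)** [11] For all $\mu,\eta$ there is $T\in\mathcal G_1$ with $T_\#\mu\preceq\eta$ and
$$\int\|y-T(y)\|^2d\mu(y)=\min_{\rho\preceq\eta}W_2^2(\mu,\rho).$$

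**(T3)** [30, Chapter 11] Let $\rho_r$ be the law of $e^{-r}V+\sqrt{1-e^{-2r}}\,\xi$, where $V\sim\rho$ and $\xi\sim\gamma$ are independent. If $H(\eta)<\infty$ and $r>0$, then
$$e^rW_2^2(\rho_r,\eta)\le W_2^2(\rho,\eta)+2(e^r-1)\big(H(\eta)-H(\rho_r)\big).$$
This is the integrated evolution variational inequality for the Ornstein–Uhlenbeck flow, the gradient flow of the $1$-convex functional $H$.

**(T4)** [9] $\mathcal I(b)=\int_0^b sM(s)\,ds$.

Put $q(s)=\mathbb E\|m_s(Y_s)\|^2=\mathbb E\|X\|^2-M(s)$. Since $H(\mu_b)=\frac{b^2}2\mathbb E\|X\|^2-\mathcal I(b)$, (T4) gives
$$H(\mu_b)=\int_0^b s\,q(s)\,ds. \tag{4}$$
The log-density
$$f_s(y)=\log\frac{d\mu_s}{d\gamma}(y)=\log\mathbb E\exp\big(s\langle X,y\rangle-s^2\|X\|^2/2\big)$$
is smooth and convex, with $\nabla f_s=s\,m_s$.

Suppose $X$ is bounded. Then $m_s(y)$ is bounded and smooth in $(s,y)$. Its Jacobian $s\operatorname{Cov}(X\mid Y_s=y)$ is positive semidefinite and bounded for bounded $s$. For test functions $\varphi$,
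$$\frac d{ds}\mathbb E\varphi(Y_s)=\mathbb E\langle\nabla\varphi(Y_s),m_s(Y_s)\rangle.$$
By uniqueness for this continuity equation, the flow $\Phi_{s\to s'}$ of $\dot y=m_s(y)$ pushes $\mu_s$ to $\mu_{s'}$. Cauchy–Schwarz along the flow gives
$$W_2^2(\mu_a,\mu_b)\le(b-a)\int_a^bq(s)\,ds. \tag{5}$$

### A.2 The main inequality

**Lemma 1.** *Let $X$ be bounded and $0\le a<b$. Let $T$ be given by (T2) for $\mu=\mu_b$ and $\eta=\mu_a$. Put $U=Y_b-T(Y_b)$ and $\omega=\mathbb E\|U\|^2$. Then*
$$\omega\le(b-a)\int_a^bq(s)\,ds,\qquad 2b\,\mathbb E\langle U,X\rangle\ge\omega+2\int_a^bs\,q(s)\,ds. \tag{6}$$

*Proof.* The first bound follows from (5), because $\rho=\mu_a$ is admissible in (T2). For the second, write $Y=Y_b$. We construct a measure $\rho\succeq\mu_b$ and bound $W_2^2(\rho_r,\mu_a)$ from both sides as $r\downarrow0$.

*Step 1: optimality of $T$.* Let $V\sim\mu_a$ be coupled with $Y$ in any way. For $\lambda\in(0,1)$, the law of $(1-\lambda)T(Y)+\lambda V$ lies below $\mu_a$ in the convex order. Hence $\mathbb E\|U-\lambda(V-T(Y))\|^2\ge\omega$. Letting $\lambda\downarrow0$ gives
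$$\mathbb E\langle U,V\rangle\le\mathbb E\langle U,T(Y)\rangle. \tag{7}$$

*Step 2: upper bound.* By (T1), draw $V_0\sim\mu_a$ with $\mathbb E[V_0\mid Y]=T(Y)$. Let $\rho$ be the law of $V_0+U$. Then $W_2^2(\rho,\mu_a)\le\omega$. Also $\mathbb E[V_0+U\mid Y]=Y$, so $\mu_b\preceq\rho$.

The Ornstein–Uhlenbeck semigroup preserves convex functions, and therefore the convex order. It sends $\mu_b$ to $\mu_c$, where $c=be^{-r}$. Thus $\mu_c\preceq\rho_r$. Since $f_c$ is convex,
$$H(\rho_r)=\mathrm{KL}(\rho_r\,\|\,\mu_c)+\int f_c\,d\rho_r\ge\int f_c\,d\mu_c=H(\mu_c).$$
Insert this into (T3) with $\eta=\mu_a$ and use (4). We get
$$W_2^2(\rho_r,\mu_a)\le\omega-r\Big(\omega+2\int_a^bs\,q(s)\,ds\Big)+o(r). \tag{8}$$

*Step 3: lower bound.* Put $Y'=\Phi_{b\to c}(Y)\sim\mu_c$. Since $m$ is bounded and continuous,
$$Y'=Y-rb\,m_b(Y)+o(r)\quad\text{in }L^2.$$
By (T1), draw $Y''\sim\rho_r$ with $\mathbb E[Y''\mid Y]=Y'$. Then draw $V\sim\mu_a$ optimally coupled with $Y''$. Using (7) and the fact that $U$ is a function of $Y$,
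$$\begin{aligned}
W_2^2(\rho_r,\mu_a)=\mathbb E\|Y''-V\|^2&\ge2\,\mathbb E\langle U,Y''-V\rangle-\omega\\
&\ge2\,\mathbb E\langle U,Y'-T(Y)\rangle-\omega\\
&=\omega-2rb\,\mathbb E\langle U,X\rangle+o(r).
\end{aligned}$$
Comparing with (8), dividing by $r$ and letting $r\downarrow0$ proves the claim. ∎

### A.3 Compactness and a hard distribution

**Lemma 2.** *Let $X_j\to X$ in $L^2$, $b_j\to b$ and $K_j\to K$. Suppose $h_j\in\mathcal G_{K_j}$ and the risks $\mathbb E\|h_j(b_jX_j+\epsilon)-X_j\|^2$ are bounded. Then along a subsequence, $h_j$ converges locally uniformly to some $h\in\mathcal G_K$, and the risks converge to $\mathbb E\|h(Y_b)-X\|^2$.*

*Proof.* Put $Y^j=b_jX_j+\epsilon$. The numbers $\|h_j(0)\|\le\|h_j(Y^j)\|_{L^2}+K_j\|Y^j\|_{L^2}$ are bounded. Arzelà–Ascoli gives a locally uniform subsequential limit $h$. The convex potentials, normalized at $0$, converge as well, so $h\in\mathcal G_K$. Finally,
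$$\|h_j(Y^j)-h(Y_b)\|_{L^2}\le K_j\|Y^j-Y_b\|_{L^2}+\|(h_j-h)(Y_b)\|_{L^2}\to0$$
by dominated convergence. ∎

Let $R_L(b)$ be the infimum of $\mathbb E\|h(Y_b)-X\|^2$ over all $(L/b)$-Lipschitz $h$. Writing $h(y)=D(y/b)$ shows that $R_L$ is an infimum of continuous functions of $b$, so it is measurable.

**Lemma 3.** *Let $\delta=e^{-\ell^2/2}$. Let $X=\ell e_1$ with probability $\delta$ and $X=0$ otherwise. Then*
$$M(s)\le\delta\ell^2e^{-(s-1)_+^2\ell^2/8},\qquad \liminf_{\ell\to\infty}\frac{R_L(b)}{\delta\ell^2}\ge\Big(1-L\big(1-\tfrac1b\big)_+\Big)_+^2 .$$

*Proof.* The other noise coordinates are independent of $(X,\epsilon_1)$. Conditioning on them reduces both claims to $d=1$.

The zero estimator gives $M(s)\le\delta\ell^2$. For $s>1$, output $\ell$ if $Y_s>(1+s)\ell/2$ and $0$ otherwise. The error probability is at most
$$\tfrac12e^{-(1+s)^2\ell^2/8}+\tfrac\delta2e^{-(s-1)^2\ell^2/8}\le\delta e^{-(s-1)^2\ell^2/8}.$$
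This proves the first claim.

For the second, it suffices to consider $(L/b)$-Lipschitz $h$ with risk at most $\delta\ell^2$. Fix $\kappa\in(0,1)$, and let $\phi$ be the standard normal density. Since $(1-\delta)\,\mathbb Eh(\epsilon)^2\le\delta\ell^2$, some $y_0\in[\kappa\ell,\kappa\ell+1]$ satisfies
$$h(y_0)^2\le\frac{\delta\ell^2}{(1-\delta)\phi(\kappa\ell+1)}\longrightarrow0.$$
The Lipschitz bound then gives $\mathbb Eh(b\ell+\epsilon)\le\frac Lb|b-\kappa|\ell+O(1)$, uniformly in $h$. By Jensen's inequality, the risk is at least
$$\delta\big(\ell-\mathbb Eh(b\ell+\epsilon)\big)_+^2\ge\delta\ell^2\Big(1-\tfrac Lb|b-\kappa|-o(1)\Big)_+^2.$$
Take $\kappa=b$ if $b<1$, and let $\kappa\uparrow1$ otherwise. ∎

### A.4 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Proof of Theorem 1.* First let $X$ be bounded. With $T$ from Lemma 1, set $h=(I-T)/(b-a)\in\mathcal G_{L/b}$. Applying the second and then the first inequality of (6),
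$$\begin{aligned}
(b-a)^2\,\mathbb E\|h(Y_b)-X\|^2&=(b-a)^2\mathbb E\|X\|^2-2(b-a)\mathbb E\langle U,X\rangle+\omega\\
&\le(b-a)^2\mathbb E\|X\|^2+\frac ab\,\omega-\frac{2(b-a)}b\int_a^bs\,q(s)\,ds\\
&\le(b-a)^2\mathbb E\|X\|^2-\frac{b-a}b\int_a^b(2s-a)\,q(s)\,ds.
\end{aligned}$$
Because $\int_a^b(2s-a)\,ds=b(b-a)$, the last line equals $\frac{b-a}b\int_a^b(2s-a)M(s)\,ds$. This is the first bound in (3). The second holds because $M$ is nonincreasing.

*Unbounded $X$.* Apply the bound to $X_j=X\mathbf 1\{\|X\|\le j\}$, whose MMSE curve satisfies $M_j\le\mathbb E\|X\|^2$. Lipschitz maps are dense in $L^2(\mu_s)$, and the risk of a fixed Lipschitz map converges as $j\to\infty$. Hence $\limsup_jM_j(s)\le M(s)$. Lemma 2 and the reverse Fatou lemma give an $h\in\mathcal G_{L/b}$ satisfying (3) for $X$.

*Definition of $v^L$.* By Lemma 2, the risk has a minimizer $h_b$ on $\mathcal G_{L/b}$. It is unique, since the class is convex and $\mu_b$ has full support. If $b_j\to b>0$, the risk of $h_{b_j}$ at level $b_j$ is at most that of $(b/b_j)h_b$. Lemma 2 and uniqueness then give $h_{b_j}\to h_b$ locally uniformly. So
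$$v_t^L(x)=\frac{h_{t/(1-t)}\big(x/(1-t)\big)-x}{1-t}$$
is continuous, $L$-proximal at all times, and satisfies (3).

*Optimality.* Replacing $X$ by $X/c$ turns $M(s)$ into $c^{-2}M(s/c)$ and $R_L(b)$ into $c^{-2}R_L(b/c)$. Choose $c$ with $a<c<\min\{a',b\}$, and rescale the distribution of Lemma 3 in this way. Since $a'/c>1$, the rescaled distribution has $M(a')=o(\delta\ell^2)$. Since $L(1-c/b)<1$, it has $R_L(b)$ at least a positive multiple of $\delta\ell^2$ for large $\ell$. ∎

*Proof of Corollary 1.* Take $L=2t$. The denoiser of $v^L$ at time $t$ lies in $\mathcal G_2$, so $(1-t)v^L_t=D_t-I$ is nonexpansive. Thus $\lambda v^L$ satisfies (2) for $\lambda\in(0,1)$, and its risk tends to that of $v^L$ as $\lambda\uparrow1$. The level $a=(2t-1)/(2-2t)$ corresponds to time $2t-1$.

Conversely, (2) implies $\operatorname{Lip}(D_t)\le2$, so the field is $2t$-Lipschitz at time $t$. The optimality part of Theorem 1 applies. ∎

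*Proof of Theorem 2.* Put $\theta=1-1/L$.

*Part 1.* Substituting $s=\lambda b$ in (3) gives
$$\mathcal E_t(v^L)\le\frac1{1-\theta}\int_\theta^1(2\lambda-\theta)M(\lambda b)\,d\lambda.$$
Since $\int_0^\infty M(\lambda b)\,db=\mathcal L^*/\lambda$, (1) and Tonelli's theorem yield
$$\mathcal L(v^L)\le\frac{\mathcal L^*}{1-\theta}\int_\theta^1\Big(2-\frac\theta\lambda\Big)d\lambda=\overline c(L)\,\mathcal L^*.$$
The series for $\overline c$ shows that $\overline c(L)\le1+1/L$.

*Part 2.* For the distribution of Lemma 3, $\mathcal L^*\le\delta\ell^2(1+\sqrt{2\pi}/\ell)$. Every field that is $L$-Lipschitz at all times has loss at least $\int_0^\infty R_L(b)\,db$. By Fatou's lemma,
$$\liminf_{\ell\to\infty}\frac1{\delta\ell^2}\int_0^\infty R_L(b)\,db\ge1+\int_1^{1/\theta}\Big(\frac Lb-L+1\Big)^2db=\underline c(L),$$
where $1/\theta=\infty$ if $L=1$.

*Part 3.* Let $d=1$, and first let $X$ be bounded. For $s\in[a,b]$ put $T_s=\Phi_{s\to a}$. Since $m_s'\ge0$, we have $0<T_s'\le1$. Differentiating $T_s\circ\Phi_{a\to s}=I$ gives $\partial_sT_s=-m_sT_s'$. Define
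$$e_s=T_s(Y_s)-Y_a=T_s(Y_s)-Y_s+(s-a)X.$$
Then $e_a=0$ and $\partial_se_s=T_s'(Y_s)(X-m_s(Y_s))$. As $X-m_s(Y_s)$ is orthogonal to functions of $Y_s$,
$$\frac d{ds}\mathbb Ee_s^2=2(s-a)\,\mathbb E\big[T_s'(Y_s)(X-m_s(Y_s))^2\big]\le2(s-a)M(s).$$
The map $h=(I-T_b)/(b-a)$ lies in $\mathcal G_{L/b}$, and $e_b=(b-a)(X-h(Y_b))$. Therefore
$$\mathcal E_t(v^L)\le\frac2{(b-a)^2}\int_a^b(s-a)M(s)\,ds.$$
Truncation extends this to unbounded $X$, as in the proof of Theorem 1. Integrating over $b$ gives the factor $\frac2{(1-\theta)^2}\int_\theta^1(1-\theta/\lambda)\,d\lambda=\underline c(L)$. ∎

### A.5 Proof of Proposition 1

The measure $\mu_b$ has a smooth positive density $e^{-V}$, and $\nabla^2V=I-\nabla^2f_b\le I$. Under this condition, Caffarelli's theorem [31, 32] states that the Brenier map $T$ from $\mu_b$ to $\gamma$ is $1$-Lipschitz. Brenier maps between smooth positive densities on $\mathbb R^d$ are smooth diffeomorphisms [33]. So $h_b^{\rm OT}\in\mathcal G_{1/b}$, and $S=T^{-1}$ has a symmetric Jacobian with $\nabla S\ge I$.

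Put $Z=T(Y_b)\sim\gamma$ and $W=\mathbb E\|\epsilon-Z\|^2$. Since $\epsilon$ and $Z$ have the same law,
$$h_b^{\rm OT}(Y_b)-X=\frac{\epsilon-Z}{b},\qquad\mathbb E\langle\epsilon,\epsilon-Z\rangle=\frac W2. \tag{9}$$

*First bound.* Given $X$, the map $\epsilon\mapsto Z$ is the gradient of a convex function, so it is an optimal transport. Talagrand's inequality $W_2^2(\rho,\gamma)\le2H(\rho)$ [34] and data processing give
$$W\le2\,\mathbb E\,H\big(\mathrm{Law}(Z\mid X)\big)\le2\,\mathcal I(b). \tag{10}$$

*Second bound.* Let $h$ be $(1/b)$-Lipschitz, and put $B=I-bh$. This map is monotone, so its Jacobian has positive semidefinite symmetric part. Hence, almost everywhere,
$$\operatorname{div}(B\circ S)=\operatorname{tr}\big((\nabla B\circ S)\,\nabla S\big)\ge(\operatorname{div}B)\circ S\ge0.$$
The field $B\circ S$ is locally Lipschitz, lies in $L^2(\gamma)$, and has nonnegative divergence. Gaussian integration by parts is therefore justified by cutoffs and monotone convergence. Applying it first in $Z$ and then in $\epsilon$,
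$$\mathbb E\langle B(Y_b),Z\rangle=\mathbb E\operatorname{div}(B\circ S)(Z)\ge\mathbb E\operatorname{div}B(Y_b)=\mathbb E\langle B(Y_b),\epsilon\rangle.$$
Combine this with (9) and $\epsilon-B(Y_b)=b(h(Y_b)-X)$:
$$\frac W2\le\mathbb E\langle\epsilon-B(Y_b),\epsilon-Z\rangle\le b\,\|h(Y_b)-X\|_{L^2}\sqrt W .$$
Thus $W/b^2\le4\,\mathbb E\|h(Y_b)-X\|^2$. ∎

### A.6 Proof of Theorem 3

We use two further published results.

**(T5)** [27] Let $G\in\mathbb R^{n\times d}$, $\xi\in\mathbb R^n$ and $\zeta\in\mathbb R^d$ have independent standard normal entries. Let $\psi$ be a real function, bounded below, on a nonempty subset of the sphere of radius $R$. Gordon's comparison gives
$$\mathbb E\inf_w\big[\psi(w)+\|Gw\|\big]\ge R\,\mathbb E\|\xi\|+\mathbb E\inf_w\big[\psi(w)-\langle\zeta,w\rangle\big].$$

**(T6)** [35, Theorem 8] Let $f$ be finite and convex, and let $g$ be proper, closed and convex. If $f+g$ has a minimizer, ADMM converges to one, even with summable errors in the proximal steps.

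*Step 1: the mean operator.* The map $\bar S_t(x)=\mathbb E\,h_\beta^{\rm OT}(\beta(x+\sigma\zeta'))$, with $\zeta'\sim\gamma$, lies in $\mathcal G_1$. By Moreau's theorem [10], $\bar S_t=\operatorname{prox}_g$ for a proper closed convex $g$. So FlowADMM is ADMM for $g+\tau F_y$.

Write $\epsilon=(\zeta+\zeta')/\sqrt2$ with independent standard Gaussians, and take $Z$ and $W$ from A.5 at level $\beta$. By (9),
$$e:=\bar S_t(X+\sigma\zeta)-X=\sqrt2\sigma\,\mathbb E[\epsilon-Z\mid X,\zeta].$$
Hence $\mathbb E\|e\|^2\le2\sigma^2W$. Since $\mathbb E[\zeta\mid X,\epsilon]=\epsilon/\sqrt2$, we also have $\mathbb E\langle\zeta,e\rangle=\sigma W/2$.

Both terms of
$$k(X)=\sigma^{-2}\,\mathbb E\big[\|e\|^2\mid X\big]+\sigma^{-1}\,\mathbb E\big[\langle\zeta,e\rangle\mid X\big]$$
are nonnegative, the second because $\bar S_t$ is monotone. By (10), $\mathbb Ek(X)\le5\,\mathcal I(\beta)$. So $k(X)\le n/16$ with probability at least $1-80\,\mathcal I(\beta)/n$. From now on we condition on such a value $X=x$.

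*Step 2: growth of the objective.* Put
$$G=\sqrt nA,\qquad R=8\sigma\sqrt n,\qquad\Theta(w)=g(x+w)+\sigma\|Gw\|.$$
The number $\bar g=\mathbb Eg(x+e)$ is finite, because $|g\circ\operatorname{prox}_g|$ grows at most quadratically. Since $\sigma\zeta-e\in\partial g(x+e)$, every $w$ with $\|w\|=R$ satisfies
$$g(x+w)-\sigma\langle\zeta,w\rangle\ge g(x+e)-\sigma\langle\zeta,e\rangle-R\|e\|.$$
Apply (T5) on the part of the sphere where $g(x+\cdot)$ is finite. If that part is empty, (11) below is trivial. Using $\mathbb E\|\xi\|\ge\frac34\sqrt n$ and $k(x)\le n/16$,
$$\mathbb E\inf_{\|w\|=R}\Theta(w)\ge\bar g-\frac{\sigma^2n}{16}+\frac{\sigma R\sqrt n}2.$$
The infimum is a $\sigma R$-Lipschitz function of $G$. By Gaussian concentration, with probability at least $1-e^{-n/32}$,
$$\inf_{\|w\|=R}\Theta(w)\ge\bar g-\frac{\sigma^2n}{16}+\frac{\sigma R\sqrt n}4=\bar g+\frac{31}{16}\sigma^2n. \tag{11}$$

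Let $\bar e=\mathbb Ee$. Then $\|\bar e\|\le\sigma\sqrt n/4$, and $g(x+\bar e)\le\bar g$ by Jensen's inequality. With probability at least $1-e^{-n/2}$ we have $\|G\bar e\|\le2\sqrt n\|\bar e\|$, and so $\Theta(\bar e)\le\bar g+\sigma^2n/2$.

Assume both events. If $\|w\|\ge R$, the segment from $\bar e$ to $w$ meets the sphere within distance $\frac{33}4\sigma\sqrt n$ of $\bar e$. At that point $\Theta$ exceeds $\Theta(\bar e)$ by at least $\frac{23}{16}\sigma^2n$. Convexity gives
$$\Theta(w)\ge\Theta(\bar e)+\frac{\sigma\sqrt n}6\|w-\bar e\|\qquad\text{for }\|w\|\ge R. \tag{12}$$

*Step 3: conclusion.* For every $\nu$, the objective $(g+\tau F_y)(x+w)$ differs from $\Theta(w)$ by at most $\sigma\sqrt n\|\nu\|$. By (12) it is coercive, so it has a minimizer. Any minimizer $x+w$ satisfies $\Theta(w)\le\Theta(\bar e)+2\sigma\sqrt n\|\nu\|$. So either $\|w\|\le R$ or $\|w-\bar e\|\le12\|\nu\|$. In both cases
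$$\|w\|\le8\sigma\sqrt n+12\|\nu\|.$$
Convergence to a minimizer follows from (T6).

In the Monte Carlo version, nonexpansiveness of the normalized denoiser bounds the expected error in step $k$ by $\sigma\sqrt{d/N_k}$. The errors are therefore almost surely summable, and (T6) applies again. ∎
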